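# GAUSSIAN PHASE TRANSITIONS OF GREEDY INVERSE SCALE SPACE FLOWS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The greedy inverse scale space (GISS) method of Moeller and Zhang arises from an exact $\ell^1$ solver by dropping the sign constraints in its least squares step. We study how many measurements this costs for Gaussian matrices, a fixed sparse signal and noiseless data. For nonnegative signals, the worst-case phase transition of the one-sided GISS method is, at every undersampling ratio, exactly the Donoho–Tanner curve of $\ell^1$ minimization for *signed* signals. For the original two-sided method we consider proportional dimensions and signals of polynomially bounded dynamic range. There the method needs asymptotically no more measurements than $\ell^1$ minimization with twice as many columns. We compute its exact transition when the magnitudes are spread over many scales, and deduce that its worst-case excess over $\ell^1$ minimization tends to $2\log 2$ measurements per nonzero entry in the sparse limit. The proofs rest on a representation of the dual variable as an average of a Brownian motion.

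## 1. Introduction

Let $x\in\mathbb R^n$ have $s$ nonzero entries and let $f=Ax$, where $A\in\mathbb R^{m\times n}$ and $m<n$. The convex approach to recovering $x$ is to solve
$$\min_u\|u\|_1\qquad\text{such that }Au=f. \tag{1.1}$$
For Gaussian $A$ its performance is known exactly. With $g$ a standard normal variable, put
$$\psi(\alpha)=\mathbb E(|g|-\alpha)_+^2,\qquad \delta_\lambda(\varepsilon)=\min_{\alpha\ge0}\big\{\varepsilon(1+\alpha^2)+\lambda(1-\varepsilon)\psi(\alpha)\big\}. \tag{1.2}$$
If $m/n\to\delta$ and $s/n\to\varepsilon$, then (1.1) passes from failure to success at $\delta=\delta_1(\varepsilon)$. If $x\ge0$ and this constraint is added, the transition moves to $\delta_{1/2}(\varepsilon)$. These are the two Donoho–Tanner curves.

Greedy methods build the support one index at a time and solve a least squares problem on it. Their recovery regions are much less well understood. Moeller and Zhang [16] found a greedy method unusually close to the convex approach. They took the adaptive inverse scale space method [7], which solves (1.1) exactly, and removed the sign constraints from its least squares step. The resulting GISS method never discards an index and stops after at most $m$ iterations. In their experiments it followed $\ell^1$ minimization closely, although the guarantee they proved is the one known for orthogonal matching pursuit (OMP). How much the sign constraints matter was examined only numerically.

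Our aim is to answer this question by theorems. Throughout, $A$ has independent standard Gaussian entries, $x$ does not depend on $A$, and there is no noise. In short, dropping the sign constraints doubles $\lambda$ in (1.2): exactly for the worst nonnegative signals, and as an upper bound for signed signals of polynomial dynamic range.

1. For **every** nonnegative $s$-sparse signal, the one-sided method GISS$_+$ succeeds with high probability once $m\ge n\delta_1(s/n)+C\sqrt{m\log m}$ (Theorem 4.1). In the worst case over signals, the curve $\delta_1$ is exact at every undersampling ratio (Conclusion 5.2).
2. For signed signals of polynomial dynamic range, the original method succeeds with probability tending to one when $\delta>\delta_2(\varepsilon)$ (Theorem 4.3). The number $n\delta_2(s/n)$ is the threshold of (1.1) for a matrix with $2n-s$ columns.
3. If in addition no dyadic band of magnitudes contains more than $o(n)$ entries, both methods have a sharp transition, given by an explicit formula (Theorem 5.1). It follows that, over signals of polynomial dynamic range, the worst-case threshold of the original method is $\delta_1(\varepsilon)+(2\log2+o(1))\varepsilon$ as $\varepsilon\to0$ (Conclusion 5.3).

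The difficulty is that near these thresholds the method selects a number of wrong indices proportional to $n$, and each of them changes all later residuals. We deal with this by extrapolating the dual iterate along the current residual to a fixed value of the dual objective. The extrapolated points have orthogonal increments, and their correlations with the unselected wrong columns are samples of a Brownian motion. The factor two then comes from the reflection principle.

Section 2 reviews earlier work and recalls the method. Section 3 constructs the Brownian motion. Section 4 proves the recovery guarantees and Section 5 the exact transitions. Section 6 lists what remains open.

## 2. State of the Art

### 2.1. The convex relaxation

The curves $\delta_1$ and $\delta_{1/2}$ were found by counting faces of randomly projected cross-polytopes and simplices [8, 10]. For the form (1.2) and the sharpness of the transitions see [20, 9, 1]. Approximate message passing attains the same curves [9, 2], but it recomputes the whole support in every iteration.

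### 2.2. Greedy methods

Tropp and Gilbert [21] showed that OMP recovers a fixed signal from $O(s\log n)$ Gaussian measurements. Fletcher and Rangan [12] obtained $(2+o(1))s\log(n-s)$. They observed that the correlations of a wrong column with successive residuals can be represented by a Brownian motion, and theirs is the closest precursor of our argument. Both analyses require that no wrong index is ever selected, which excludes $s$ proportional to $n$.

Restricted isometry arguments allow wrong indices and give the order $s\log(n/s)$ [22]. Bounds of this type lie far from the observed transitions [3], which have mainly been mapped by simulation [4] or by heuristic state evolution [11]. For GISS, the guarantee in [16] assumes Tropp's exact recovery condition, so that again no wrong index enters. See [15] for an application of GISS to precision matrices, and [17] for the exact flow under an irrepresentable condition. We know of no published proof of an explicit transition curve, in the proportional regime, for OMP or GISS.

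### 2.3. The greedy inverse scale space method

Let $\Omega=(-1,1)$ for GISS and $\Omega=(-\infty,1)$ for GISS$_+$. The first choice gives Algorithm 6 of [16]. The second is the same construction for (1.1) with the constraint $u\ge0$, and is only applied to signals $x\ge0$.

**Algorithm 1** GISS and GISS$_+$

**Initialization:** $t_0=0$, $q(0)=0$, $I_0=\emptyset$, $r_0=f$

**while** $r_k\ne0$ **do**

1. For $t\ge t_k$ put $q(t)=q(t_k)+(t-t_k)r_k$ and $p(t)=A^Tq(t)$.
2. Let $t_{k+1}$ be the first time at which $p_j(t)\notin\Omega$ for some $j\notin I_k$. Add these indices to $I_k$ to obtain $I_{k+1}$.
3. Let $u^{k+1}$ minimize $\|Au-f\|$ among vectors supported in $I_{k+1}$, and put $r_{k+1}=f-Au^{k+1}$.

**end while; return** the last iterate $u^K$.

We write $\|\cdot\|$ for the Euclidean and operator norms, $a_j$ for the columns of $A$, and $S$ for the support of $x$. Put $U_k=I_k^c$ and $R_k=\|r_k\|$, and let $x_U$ be $x$ with the entries outside $U$ set to zero.

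By the normal equations, $p_j$ is constant once $j$ has been selected, and
$$\langle r_l,r_k\rangle=R_k^2=\sum_{i\in U_k}x_i(A^Tr_k)_i\qquad(l\le k). \tag{2.1}$$
In particular $t_{k+1}$ is finite. The functions
$$F(t)=\langle f,q(t)\rangle=\langle x,p(t)\rangle\le\|x\|_1,\qquad V(t)=\|q(t)\|^2$$
are strictly increasing, since $F'=R_k^2$ and $V'=2tR_k^2$ on $(t_k,t_{k+1})$.

Almost surely any $m$ columns are independent, and $f$ is not in the span of fewer than $m$ columns unless their indices include $S$. Moreover, one index enters at a time (Lemma 3.2). Hence $K\le m$, the output equals $x$ if and only if $S\subset I_K$, and **$K<m$ implies exact recovery**.

## 3. The Brownian Motion Behind the Greedy Flow

### 3.1. Extrapolating the dual variable

For $0\le k<K$ define
$$L_k=\operatorname{span}\{x,\ e_j:j\in I_k\},\qquad W_k=AL_k,$$
and let $L_{-1}$ and $W_{-1}$ be the zero spaces. Let $\Pi_k$ be the orthogonal projection onto $L_k$.

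Fix a number $\varphi$, called the *level*. Put $y_{-1}=0$, and let $y_k$ be the unique vector in $W_k$ with
$$\langle f,y_k\rangle=\varphi,\qquad\langle a_j,y_k\rangle=p_j(t_k)\quad(j\in I_k). \tag{3.1}$$
This is a minimal norm certificate in the spirit of [13]. It is used only in the analysis.

**Lemma 3.1.** *Let $k<K$ and $t\in[t_k,t_{k+1}]$.*

*(a) We have $y_k=q(t)+(\varphi-F(t))\,r_k/R_k^2$.*

*(b) For $k\geq1$, both $y_k-y_{k-1}$ and $r_k/R_k^2-r_{k-1}/R_{k-1}^2$ are orthogonal to $W_{k-1}$.*

*(c) If $F(t)\le\varphi$, then $q(t)$ is a convex combination of $y_{-1},\dots,y_k$.*

*(d) If $F(t_{k+1})\le\varphi$ and $j$ enters at time $t_{k+1}$, then $p_j(t_{k+1})\langle a_j,y_k\rangle\ge1$.*

*Proof.* The right-hand side of (a) lies in $W_k$ and satisfies (3.1). Each difference in (b) is orthogonal to $f$ and to $a_j$ for $j\in I_{k-1}$. If $F(t)\le\varphi$, then (a) places $q(t)$ on the segment from $q(t_k)$ to $y_k$, and (c) follows by induction. Finally, for an entering index, $\langle a_j,r_k\rangle$ has the sign of $p_j(t_{k+1})$. So (a) implies (d). $\square$

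### 3.2. Revealing the matrix

We use Gaussian conditioning, as in [5, 2]. Let $\ell_k$ be a unit vector in $L_k$ orthogonal to $L_{k-1}$, chosen by Gram–Schmidt. Write the component of $A\ell_k$ orthogonal to $W_{k-1}$ as $\chi_kw_k$, with $\chi_k>0$ and $\|w_k\|=1$. We reveal
$$A\ell_0,\ A^Tw_0,\ A\ell_1,\ A^Tw_1,\ \dots$$
in this order. The data up to $A^Tw_k$ determine $A^Tr_k$, and hence the next index.

**Lemma 3.2.** *Almost surely one index enters at each step. After enlarging the probability space, for $k<K$,*
$$A^Tw_k=\chi_k\ell_k+(\mathrm{Id}-\Pi_k)\beta_k(1). \tag{3.2}$$
*Given the data of the earlier steps, $\chi_k^2$ is chi-squared with $m-k$ degrees of freedom. Given those data and $A\ell_k$, the process $\beta_k$ is a standard Brownian motion in $\mathbb R^n$ on $[0,1]$. Here the data of the earlier steps include $\beta_0,\dots,\beta_{k-1}$.*

*Proof.* Each query is linear in $A$ and is determined by the preceding answers. By induction, given the steps before $k$, the block of $A$ mapping $L_{k-1}^\perp$ to $W_{k-1}^\perp$ is standard Gaussian. This gives the law of $\chi_k$.

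After $A\ell_k$ is revealed, the block from $L_k^\perp$ to $W_{k-1}^\perp$ is still standard Gaussian. Thus $(\mathrm{Id}-\Pi_k)A^Tw_k$ is standard Gaussian in $L_k^\perp$. Add an independent standard Gaussian vector in $L_k$ to obtain $\beta_k(1)$, and interpolate by an independent Brownian bridge. Since $AL_{k-1}\perp w_k$, we have $\Pi_kA^Tw_k=\chi_k\ell_k$. This proves (3.2).

It remains to exclude ties, which we do within the same induction. A tie at $t_{k+1}$ implies $\langle c,A^Tr_k\rangle=0$ for one of finitely many nonzero vectors $c$ supported in $U_k$ and determined by $p(t_k)$. If $c\in L_k$, then $c$ is a multiple of $x_{U_k}$, which contradicts (2.1). Otherwise the equation has probability zero by (3.2), provided $\langle r_k,w_k\rangle\ne0$. The latter is clear for $k=0$. For $k\ge1$ it follows from Lemma 3.1(b) and $R_k<R_{k-1}$. $\square$

Define a linear map $\Xi$ on $W_{K-1}$ by $\Xi w_k=\beta_k(1)$. By (3.2),
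$$(A^T-\Xi)W_k\subset L_k. \tag{3.3}$$
In particular, $A^Ty$ and $\Xi y$ agree outside $S\cup I_k$ for every $y\in W_k$.

By Lemma 3.1(b), $y_k=\sum_{l\le k}c_lw_l$, where $c_k$ is known as soon as $A\ell_k$ has been revealed. We call a sequence with this property *predictable*. The sequence $r_k/R_k^2$ is predictable as well.

**Proposition 3.3.** *Let $(y_k)$ be predictable, and put $v_k=\|y_k\|^2$ and $v_{-1}=0$. There is a standard Brownian motion $B$ in $\mathbb R^n$ with $B(v_k)=\Xi y_k$ for all $k<K$. For $v\in(v_{k-1},v_k]$ put*
$$k(v)=k,\qquad\Delta(v)=\Pi_k\big(A^Ty_k-B(v)\big).$$
*Then $\Delta(v_k)=(A^T-\Xi)y_k$, and for $v\in(v_{k-1},v_k]$,*
$$\|\Delta(v)\|^2=\int_0^v\big(\chi_{k(u)}^2+k(u)+1\big)\,du+\chi_k^2(v_k-v)+M(v). \tag{3.4}$$
*Here $M$ is a continuous local martingale with $M(0)=0$ and $d\langle M\rangle=4\|\Delta\|^2dv$, constant after $v_{K-1}$.*

*Proof.* For $u\in[0,1]$ put
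$$B(v_{k-1}+c_k^2u)=B(v_{k-1})+c_k\beta_k(u),$$
and continue independently after $v_{K-1}$. Use the filtration in which $A\ell_k$, and hence $c_k$, is revealed at time $v_{k-1}$. By Lemma 3.2 and Lévy's characterization, $B$ is a Brownian motion. The formula for $\Delta(v_k)$ follows from (3.3).

At time $v_{k-1}$, the vector $\Delta\in L_{k-1}$ jumps by $c_k\chi_k\ell_k$. Its squared norm therefore jumps by $\chi_k^2(v_k-v_{k-1})$. On $(v_{k-1},v_k]$ we have $d\Delta=-\Pi_kdB$, and Itô's formula gives
$$d\|\Delta\|^2=(k+1)\,dv-2\langle\Delta,dB\rangle.$$
Summing these contributions proves (3.4). $\square$

Since $\chi_k^2\approx m-k$, the integrand in (3.4) is close to $m$, whichever indices have been selected.

## 4. Recovery Guarantees

We use the following standard facts [6, 19].

- If $h$ is a 1-Lipschitz function of a standard Gaussian vector, then $\mathbb Ee^{a(h-\mathbb Eh)}\le e^{a^2/2}$.
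- A chi-squared variable with $l$ degrees of freedom is below $l-a$ with probability at most $e^{-a^2/(4l)}$.
- A continuous local martingale started at zero reaches $-a$ while its quadratic variation is at most $b$ with probability at most $e^{-a^2/(2b)}$.

Let $Q(\alpha)=\mathbb P(g>\alpha)$. Direct integration gives $\psi-\alpha\psi'/2=2Q$. For $0<\varepsilon<1$ the minimizer $\alpha$ in (1.2) is positive, and stationarity yields
$$\delta_\lambda(\varepsilon)=\varepsilon+2\lambda(1-\varepsilon)Q(\alpha). \tag{4.1}$$

Finally, let $\beta$ be a scalar Brownian motion, let $\tau^+$ be its hitting time of $1$, and let $v=\alpha^{-2}$. The reflection principle gives
$$\mathbb P(\tau^+\le v)=2Q(\alpha),\qquad \alpha\,\big|\beta(v\wedge\tau^+)-\beta(v)\big|\ \overset{d}{=}\ (|g|-\alpha)_+. \tag{4.2}$$

### 4.1. Nonnegative signals

**Theorem 4.1.** *Let $x\ge0$ have $s$ nonzero entries, $1\le s<n$, and put $d=n\delta_1(s/n)$. Let $\mu>0$ and $d+\mu\le m<n$. With probability at least*
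$$1-(m+3)\exp\Big(-\frac{\mu^2}{72m}\Big),$$
*GISS$_+$ recovers $x$ exactly in fewer than $d+\mu$ iterations.*

*Proof.* Take the level $\varphi=\|x\|_1$, so that $F(t)\le\varphi$ for all $t$. Let $B$ be the Brownian motion of Proposition 3.3, and let $\tau_j^+$ be the hitting time of $1$ by $B_j$. Put
$$J(v)=S\cup\{j:\tau_j^+\le v\}.$$
If $j\notin S$ enters at time $t_{k+1}$, then $B_j(v_k)=\langle a_j,y_k\rangle\ge1$ by (3.3) and Lemma 3.1(d). Hence
$$I_{k+1}\subset J(v_k). \tag{4.3}$$

Define a martingale $N$ in $\mathbb R^n$ by
$$N_j(v)=1-B_j(v)\quad(j\in S),\qquad N_j(v)=B_j(v\wedge\tau_j^+)-B_j(v)\quad(j\notin S).$$
It is the restriction of $\mathbf 1-B(v)$ to $J(v)$. Equations (3.1) say that $\Pi_kA^Ty_k=\Pi_k\mathbf 1$. For $v>v_{k-1}$, all vectors in $L_k$ are supported in $J(v)$ by (4.3). Therefore
$$\|\Delta(v)\|=\|\Pi_{k(v)}(\mathbf 1-B(v))\|\le\|N(v)\|\qquad(0<v\le v_{K-1}). \tag{4.4}$$

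Let $\alpha$ be the minimizer defining $d$, and put $\bar v=\alpha^{-2}$. By (4.2), $\alpha\|N(\bar v)\|$ has the law of
$$\Big(\sum_{j\in S}(\alpha-g_j)^2+\sum_{j\notin S}(|g_j|-\alpha)_+^2\Big)^{1/2},$$
with independent standard normal $g_j$. This function is 1-Lipschitz and has second moment $d$. Doob's inequality for exponentials of the submartingale $\|N\|$ gives
$$\mathbb P\Big(\sup_{v\le\bar v}\alpha\|N(v)\|\ge\sqrt d+a\Big)\le e^{-a^2/2}.$$

Consider the following four events.

(i) $\sup_{v\le\bar v}\|N(v)\|^2\le(d+\mu/3)\bar v$. Since $\sqrt{d+\mu/3}-\sqrt d\ge\mu/(6\sqrt m)$, this fails with probability at most $e^{-\mu^2/(72m)}$.

(ii) $M(\bar v)\ge-\mu\bar v/3$. On (i), inequality (4.4) gives $\langle M\rangle(\bar v)\le4m\bar v^2$. So (i) holds and (ii) fails with probability at most $e^{-\mu^2/(72m)}$.

(iii) $\chi_k^2\ge m-k-\mu/3$ for all $k<K$. This fails with probability at most $me^{-\mu^2/(36m)}$.

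(iv) $|J(\bar v)|<d+\mu$. The variable $|J(\bar v)|-s$ is binomial, and $\mathbb E|J(\bar v)|=d$ by (4.1) and (4.2). By Bernstein's inequality, (iv) fails with probability at most $e^{-\mu^2/(2m)}$.

Suppose that all four hold. If $v_{K-1}\ge\bar v$, then (3.4), (ii) and (iii) give
$$\|\Delta(\bar v)\|^2\ge(m+1-2\mu/3)\bar v>(d+\mu/3)\bar v.$$
This contradicts (i) and (4.4). Hence $v_{K-1}<\bar v$. By (4.3) and (iv), $K<d+\mu\le m$, which implies exact recovery. $\square$

### 4.2. The proportional regime

For signed signals, an index in $S$ may enter with the wrong sign. The level $\|x\|_1$ is then too high, and we have to choose the level from the data. From now on we assume that, for some fixed $b$,
$$m/n\to\delta\in(0,1),\qquad s/n\to\varepsilon\in(0,1),\qquad n^{-b}\le|x_i|\le1\quad(i\in S). \tag{P}$$
Rescaling $x$ does not affect the selected indices, so the last condition only says that the dynamic range is polynomial. For GISS we may assume $x\ge0$ by changing the signs of columns. This subsection applies to both methods.

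An event is *overwhelming* if its complement has probability $O(n^{-a})$ for every $a$. The intersection of polynomially many such events, with uniform bounds, is again overwhelming. We use repeatedly that the law of large numbers holds overwhelmingly, at any fixed tolerance, for independent variables whose moments of each order are uniformly bounded. For the Brownian functionals below it holds uniformly on bounded time intervals, by using a fixed time grid and either monotonicity or the modulus of continuity. All estimates below are understood on events of probability tending to one.

Fix $\eta\in(0,\delta)$ and $\bar v>0$. Let $T$ be the first time at which one of the following happens:

- the algorithm terminates;
- $\lfloor m-\eta n\rfloor$ indices have been selected;
- $V=\bar v$.

Call a step $k$ *early* if $t_k<T$, and put $G(t)=\Xi q(t)$.

**Lemma 4.2.** *With probability tending to one, $\|A\|,\|\Xi\|\le3\sqrt n$, and*
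$$c\sqrt n\,\|x_{U_k}\|\le R_k\le3\sqrt n\,\|x_{U_k}\|\qquad\text{for all early }k, \tag{4.5}$$
*where $c=c(\eta)>0$. Moreover, uniformly for $t\le T$,*
$$\|p(t)-G(t)\|^2=mV(t)+o(n). \tag{4.6}$$

*Proof.* The norm bounds are standard, because $\Xi$ maps an orthonormal system to part of a sequence of $m$ independent Gaussian vectors. The upper bound in (4.5) follows from $R_k\le\|Ax_{U_k}\|$.

For a fixed $I$ with $|I|\le m-\eta n$, the distance from $f$ to the span of the columns in $I$ is $\|x_{I^c}\|$ times a chi variable with at least $\eta n$ degrees of freedom. For small $c$, this variable is below $c\sqrt n$ with probability at most $(ec^2/\eta)^{\eta n/2}\le4^{-n}$. A union bound over $I$ proves (4.5). In particular $R_k\ge n^{-b}$ for large $n$.

Now consider all levels in the grid $n^{-b-2}\mathbb Z\cap[0,n+1]$. Overwhelmingly, $|\chi_k^2-(m-k)|\le n^{2/3}$ for all $k<K$, and $\sup_{v\le\bar v+1}\|B(v)\|\le C\sqrt n$ for each level. Whenever $v_k\le\bar v+1$, it follows that $\|\Delta\|\le C\sqrt n$ on $(0,v_k]$. Overwhelmingly, $|M(v_k)|\le n^{2/3}$ for all such $k$. Thus (3.4) gives
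$$\|(A^T-\Xi)y_k\|^2=m\|y_k\|^2+O(n^{2/3})$$
for all grid levels and all such $k$.

Given $t\le T$, choose an early $k$ with $t\in[t_k,t_{k+1}]$ and the least grid level $\varphi\ge F(t)$. Lemma 3.1(a) gives $\|y_k-q(t)\|\le n^{-2}$, and (4.6) follows. $\square$

From now on, $y_k$, $v_k$ and $B$ refer to the least grid level $\varphi\ge F(T)$. This level depends on the data. We therefore use only overwhelming properties of Brownian motion, which hold for all grid levels at once. For early $k$ we have $v_k\le\bar v+o(1)$.

We also need a description of the individual coordinates. Apply Proposition 3.3 to the sequence $r_k/R_k^2$, and call the resulting Brownian motion $\tilde B$. Put
$$\theta_k=-\log R_k^2,\qquad Z(\theta)=e^{-\theta/2}\tilde B(e^\theta).$$
The coordinates of $Z$ are independent Ornstein–Uhlenbeck processes with covariance $e^{-|\theta-\theta'|/2}$. For early $k$ we have $|\theta_k|\le C\log n$. By (3.3) there are numbers $\gamma_k$ such that
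$$(A^Tr_k)_i/R_k=Z_i(\theta_k)+\gamma_kx_i\qquad(i\in U_k). \tag{4.7}$$
Let $d\nu=R_k\,dt$ be arc length along $q$, and let $\Gamma(t)=\int_0^t\gamma\,d\nu$. Then $G(t)=\int_0^tZ(\theta)\,d\nu$, and
$$p_i\text{ is the path }G_i+x_i\Gamma,\text{ stopped when it first leaves }\Omega. \tag{4.8}$$

### 4.3. Signed signals

**Theorem 4.3.** *Assume (P) and $\delta>\delta_2(\varepsilon)$. Then GISS recovers $x$ with probability tending to one.*

The following lemma shows that indices entering with the wrong sign do no harm.

**Lemma 4.4.** *For GISS, on the event $V(T)=\bar v$,*
$$\sum_{i\in S}p_i(T)G_i(T)\ge-o(n).$$

*Proof.* We first approximate the paths (4.8) by members of a small deterministic family. We then use positive correlation for each member.

*Step 1: polygonal approximation.* Divide $[-C\log n,C\log n]$ into $O(\sqrt n\log n)$ cells $[lh,(l+1)h)$, where $h=n^{-1/2}$. Let $\nu_l$ be the arc length travelled before $T$ during steps with $\theta_k$ in cell $l$. Let $\bar\gamma_l$ be the value of $\gamma_k$ at the first such step, or zero if there is none.

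By (2.1), the unit residuals of steps $k$ and $k'$ have inner product $e^{-|\theta_k-\theta_{k'}|/2}$. Grouping the steps into unit intervals of $\theta$ and applying Cauchy–Schwarz gives $(\sum_l\nu_l)^2\le CV(T)\log n$. Hence, for large $n$,
$$\sqrt{\bar v}\le\sum_l\nu_l\le\log n.$$

Unit residuals in the same cell are at distance at most $\sqrt h$. Apply $A^T-\Xi$ to them and restrict to $U_k$. For a step $k$ in cell $l$ this gives
$$|\gamma_k|\,\|x_{U_k}\|\le6\sqrt n,\qquad|\gamma_k-\bar\gamma_l|\,\|x_{U_k}\|\le6\sqrt{nh}.$$
Overwhelmingly, every $|Z_i|$ is at most $\log n$ on the whole range, and $Z_i$ oscillates by at most $\sqrt h\log n$ in each cell.

Call $i$ *heavy* if $i\in U_k$ and $x_i>n^{-0.4}\|x_{U_k}\|$ for some early $k$. Each of the $O(\log n)$ dyadic ranges of $\|x_{U_k}\|$ produces at most $4n^{0.8}$ heavy indices. Since $|p_iG_i|\le\log^2n$, heavy indices contribute $o(n)$ to the sum.

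Let $i$ be any other index. Until it is selected, its velocity (4.7) in cell $l$ differs from $Z_i(lh)+x_i\bar\gamma_l$ by at most $7n^{-0.15}$. Both velocities are $O(\sqrt n)$.

*Step 2: a finite family.* Round every $\nu_l$ and $\bar\gamma_l$ down to a multiple of $n^{-3}$. The rounded list $a$ belongs to a deterministic family of $\exp(O(\sqrt n\log^2n))$ lists, each with $\nu_l\ge0$ and $\sum_l\nu_l\le\log n$.

For a list $a$ in this family and a vector $z=(z_l)$, let $P_i^a(z)$ be the final value of the polygon with increments $\nu_l(z_l+x_i\bar\gamma_l)$, started at zero and stopped at $\pm1$. Put $G^a(z)=\sum_l\nu_lz_l$. Stopping at $\pm1$ preserves the pointwise order of continuous paths. Hence $P_i^a$ is nondecreasing in each $z_l$.

Write $\mathbf Z_i=(Z_i(lh))_l$ and $\zeta=n^{-0.1}$. For the actual rounded list and every $i$ that is not heavy, we claim that
$$P_i^a(\mathbf Z_i-\zeta\mathbf 1)\le p_i(T)\le P_i^a(\mathbf Z_i+\zeta\mathbf 1). \tag{4.9}$$
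To see this, parametrize all three paths by the original arc length. It suffices to order them until $i$ is selected. Up to that time, rounding changes positions by $O(n^{-1.9})$. No path reaches $\pm1$ while the arc length is below $1/n$. Afterwards, the shift by $\zeta$ times the arc length dominates both the rounding error and the accumulated velocity error. This proves (4.9).

Also, $G_i(T)=G^a(\mathbf Z_i)+o(1)$ uniformly in $i$. Thus
$$p_i(T)G_i(T)\ge\Psi_i^a-o(1),\qquad\text{where }\Psi_i^a=\min_\pm P_i^a(\mathbf Z_i\pm\zeta\mathbf 1)\,G^a(\mathbf Z_i).$$

*Step 3: a fixed list.* Fix $a$. The covariances of $G^a(\mathbf Z_i)$ with the entries of $\mathbf Z_i$ are nonnegative. We can therefore write $\mathbf Z_i=G^a(\mathbf Z_i)\,c+\mathbf Z'$, with $c\ge0$ and $\mathbf Z'$ independent of $G^a(\mathbf Z_i)$. Conditioning on $\mathbf Z'$ and using monotonicity gives
$$\mathbb E\,P_i^a(\mathbf Z_i)G^a(\mathbf Z_i)\ge0,$$
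which is a special case of Pitt's inequality [18].

The covariance matrix $\Sigma$ of $\mathbf Z_i$ is that of an autoregression with coefficient $e^{-h/2}$, so $\mathbf 1^T\Sigma^{-1}\mathbf 1=O(\log n)$. The laws of $\mathbf Z_i\pm\zeta\mathbf 1$ are therefore at total variation distance $O(\zeta\sqrt{\log n})$. The difference between the two bounds in (4.9) lies in $[0,2]$ and has expectation of this order. Cauchy–Schwarz now gives $\mathbb E\Psi_i^a\ge-o(1)$, uniformly in $a$ and $i$.

The variables $\Psi_i^a$ are independent and sub-Gaussian with parameter $O(\log n)$. Their sum over $S$ deviates from its mean by more than $n^{0.9}$ with probability at most $2\exp(-cn^{0.8}/\log^2n)$. A union bound over the family shows that $\sum_{i\in S}\Psi_i^a\ge-o(n)$ for every $a$. The heavy indices contribute $o(n)$ to this sum as well, and the lemma follows. $\square$

*Proof of Theorem 4.3.* Let $\alpha$ be the minimizer defining $\delta_2(\varepsilon)$. Take $\bar v=\alpha^{-2}$ and $\eta=(\delta-\delta_2(\varepsilon))/2$. Let $k$ be the last early step.

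If $j\notin S$ has been selected by time $T$, then $B_j$ has hit $p_j(T)\in\{-1,1\}$ by time $v_k$. This follows from Lemma 3.1(d) and (3.3). By (4.1) and (4.2), the number of selected indices is at most
$$s+4(n-s)Q(\alpha)+o(n)=n\delta_2(\varepsilon)+o(n)<\lfloor m-\eta n\rfloor.$$

Suppose that $V(T)=\bar v$. Then $v_k=\bar v+o(1)$ and $\|G(T)-B(v_k)\|=o(1)$. Unselected indices outside $S$ have $p_j=G_j$. For the selected ones, apply (4.2) at each of the two boundary points. This gives
$$\sum_{j\notin S}(p_j(T)-G_j(T))^2\le2(n-s)\bar v\,\psi(\alpha)+o(n).$$
By Lemma 4.4,
$$\sum_{i\in S}(p_i(T)-G_i(T))^2\le s(1+\bar v)+o(n).$$
Inserting both bounds into (4.6) yields $\delta\le\delta_2(\varepsilon)+o(1)$, a contradiction.

Thus $T$ is the termination time and $K<m$. $\square$

## 5. Exact Phase Transitions

By Lemma 3.1(c), $G$ is an average of past values of $B$. Averaging can only delay the selection of a wrong index. We now show that this delay disappears for *multiscale* signals, meaning that
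$$N_n:=\max_{a>0}\#\{i:a\le|x_i|\le2a\}=o(n). \tag{M}$$
An example satisfying (P) and (M) is $x_i=n^{-i/n}$ for $i\le s$.

Let $\tau$ be the exit time from $\Omega$ of a scalar Brownian motion $\beta$ started at zero. It has a bounded density. Define
$$H(v)=\mathbb P(\tau\le v),\qquad D(v)=\mathbb E\big[(1-\beta(v))^2;\ \tau>v\big],\qquad\Lambda(v)=\exp\int_0^v\frac{1-H}{D},$$
and
$$\delta^*_\Omega(\varepsilon)=\inf_{v>0}\ \frac{\varepsilon\Lambda(v)+\int_0^vH\Lambda/D}{\int_0^v\Lambda/D}. \tag{5.1}$$
Let $H_-(v)$ be the probability of exiting through $-1$ by time $v$. It equals $H(v)/2$ for GISS and zero for GISS$_+$. Optional stopping gives
$$D(v)=1+v-4H_-(v)-\int_0^vH. \tag{5.2}$$

**Theorem 5.1.** *Assume (P) and (M), and assume $x\ge0$ in the case of GISS$_+$. The probability of exact recovery tends to one if $\delta>\delta_\Omega^*(\varepsilon)$, and to zero if $\delta<\delta_\Omega^*(\varepsilon)$.*

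*Proof.* We use the notation of Section 4.2 and choose $\eta$ and $\bar v$ at the end.

*Step 1: the drift is monotone.* List the nonzero entries of any $x_U$ in decreasing order. By (M), they drop by at least a factor of two every $N_n$ places. Hence $\|x_U\|_1\le2\sqrt{N_n}\,\|x_U\|$, and Hölder's inequality gives
$$\sum_{i\in U}x_i|z_i|\le\sqrt2\,N_n^{1/4}\,\|x_U\|\,\|z\|_4\qquad(z\in\mathbb R^n). \tag{5.3}$$
Put $B_i^*=\sup_{v\le\bar v+1}|B_i(v)|$. Overwhelmingly, $\|B^*\|_4$ and $\sup_{|\theta|\le C\log n}\|Z(\theta)\|_4$ are $O(n^{1/4})$.

By (2.1), (4.7) and (5.3), for early $k$,
$$\gamma_k\|x_{U_k}\|^2=R_k-\langle x_{U_k},Z(\theta_k)\rangle=R_k-o(\sqrt n)\|x_{U_k}\|.$$
This is positive by (4.5). So $\Gamma$ is nonnegative and nondecreasing.

*Step 2: $G$ follows $B$.* Let $k$ be early, and let $t\le T$ lie in $[t_k,t_{k+1}]$. For $i\in U_k$, Step 1 and Lemma 3.1(c) give $p_i(t)\ge G_i(t)\ge-B_i^*$. Therefore
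$$F(T)-F(t)=\sum_{i\in U_k}x_i\big(p_i(T)-p_i(t)\big)\le\sum_{i\in U_k}x_i(1+B_i^*).$$
By Lemma 3.1(a), (4.5) and (5.3), there is a deterministic sequence $\iota_n\to0$ such that $\|y_k-q(t)\|\le\iota_n$. In particular, $v_k=V(t)+O(\iota_n)$.

Write $q(t)=\sum_{l=-1}^k\lambda_ly_l$ as a convex combination. Orthogonality of the increments gives
$$\|y_k-q(t)\|^2=\sum_{j=0}^k(v_j-v_{j-1})\Big(\sum_{l<j}\lambda_l\Big)^2.$$
The indices $l$ with $v_l\le v_k-\iota_n$ thus have total weight at most $\sqrt{\iota_n}$. Consequently,
$$\omega_i:=\sup_{t\le T}|G_i(t)-B_i(V(t))|$$
is at most $2\sqrt{\iota_n}B_i^*$ plus the modulus of continuity of $B_i$ at scale $O(\iota_n)$. It follows that $\sum_i\omega_i^2=o(n)$.

For the rest of the proof we use $v=V(t)$ as the time variable.

*Step 3: the individual coordinates.* Let $\tau_i$ be the exit time of $B_i$ from $\Omega$. Let $u_i$ be the first time at which $x_i\Gamma\ge1$, with $u_i=\infty$ if this does not happen by $V(T)$. Define
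$$\tilde p_i(v)=\begin{cases}1&\text{if }u_i\le v\wedge\tau_i,\\ B_i(v\wedge\tau_i)&\text{otherwise.}\end{cases}$$
We claim that, uniformly for $v\le V(T)$, we have $\|p(v)-\tilde p(v)\|^2=o(n)$, and the set $I(v)$ of selected indices differs from $\{i:u_i\wedge\tau_i\le v\}$ in $o(n)$ elements.

Fix a small $h>0$. For sufficiently small $\kappa\in(0,h)$, a path $B_i$ has both of the following properties with probability at least $1-h$:

- $B_i^*\le1/\kappa$;
- between its first exits from $(1-\kappa)\Omega$ and from $(1+\kappa)\Omega$, at most time $h$ passes and the path does not change sign.

Let $E_i$ be the time interval on which $\kappa/2\le x_i\Gamma\le3/\kappa$. By (M), each time belongs to $o(n)$ of these intervals. So all but $o(n)$ of them have length at most $h$. After discarding at most $hn+o(n)$ indices, we may assume the two path properties, $|E_i|\le h$, and $\omega_i\le\kappa/2$.

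Before $E_i$, the path $G_i+x_i\Gamma$ is within $\kappa$ of $B_i$. During $E_i$ it is at least $B_i-\kappa$, and after $E_i$ it exceeds one. By (4.8), it follows that $|p_i(v)-\tilde p_i(v)|\le\kappa$ and that the selection status of $i$ is as claimed, unless
$$v\in E_i,\qquad|\tau_i-v|\le h,\qquad\text{or}\qquad|\tau_i-u_i|\le2h.$$

The first two exceptions concern $O(hn)+o(n)$ indices. For the third, order the indices by decreasing $x_i$. Then $(u_i)$ is nondecreasing, so its rounding to multiples of $h$ has only $n^{O(1/h)}$ possible values. For each fixed value, overwhelmingly only $O(hn)$ of the $\tau_i$ lie within $3h$ of the rounded $u_i$.

Since $|p_i|,|\tilde p_i|\le1+B_i^*$, the fourth moment bound shows that all discarded and exceptional indices contribute $O(\sqrt h\,n)+o(n)$ to the squared error. Letting $h\to0$ proves the claim.

*Step 4: a closed equation.* Put $\sigma_n(v)=n^{-1}\#\{i:u_i\le v\}$, so that $\sigma_n\le s/n$. If $u_i=u$ were deterministic, optional stopping would give
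$$\mathbb E(\tilde p_i(v)-B_i(v))^2=\begin{cases}1+v-4H_-(u)&\text{if }u\le v,\\ \int_0^vH&\text{if }u>v.\end{cases}$$
In the first case we used that $\tilde p_i(v)=-1$ if $B_i$ exits through $-1$ before time $u$, and $\tilde p_i(v)=1$ otherwise.

The corresponding laws of large numbers hold for the actual sequence $(u_i)$. Indeed, $\{i:u_i\le v\}$ is one of $n+1$ initial segments, and the values $u_i$ can be rounded as in Step 3. Combining this with (4.6) and Steps 2 and 3, we obtain, uniformly for $v\le V(T)$,
$$\delta v=(1-\sigma_n(v))\int_0^vH+\int_{[0,v]}\big(1+v-4H_-(u)\big)\,d\sigma_n(u)+o(1), \tag{5.4}$$
$$\frac{|I(v)|}n=\sigma_n+(1-\sigma_n)H+o(1),\qquad\frac{|S\setminus I(v)|}n=(\varepsilon-\sigma_n)(1-H)+o(1). \tag{5.5}$$

Integration by parts and (5.2) turn (5.4) into
$$D(v)\sigma_n(v)+4\int_0^vH_-'\sigma_n=\delta v-\int_0^vH+o(1).$$
The function $D$ is bounded away from zero on $[0,\bar v]$. Gronwall's inequality therefore gives $\sigma_n=\sigma+o(1)$ uniformly on $[0,V(T)]$, where $\sigma$ solves the same equation without the error term. Differentiating that equation gives
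$$D\sigma'=e:=\delta-H-(1-H)\sigma,\qquad\sigma(v)=\frac1{\Lambda(v)}\int_0^v\frac{(\delta-H)\Lambda}D. \tag{5.6}$$
By (5.5), $|I(v)|/n=\delta-e(v)+o(1)$.

We always have $\sigma<1$, because $\sigma=1$ would imply $e=\delta-1<0$. Hence $(\Lambda e)'=-\Lambda H'(1-\sigma)\le0$. So once $e$ is nonpositive, it remains nonpositive.

*Step 5: conclusion.* Suppose that $\delta>\delta_\Omega^*(\varepsilon)$. By (5.1) and (5.6), $\sigma$ exceeds $\varepsilon$ somewhere. We can thus choose $\bar v$ with $\sigma(\bar v)>\varepsilon$ and $e>0$ on $[0,\bar v]$. Take $\eta<\min_{[0,\bar v]}e$. Then $V(T)=\bar v$ is impossible because $\sigma_n\le s/n$, and the number of selected indices stays below $\lfloor m-\eta n\rfloor$. So the algorithm terminates at $T$ with $K<m$.

Suppose that $\delta<\delta_\Omega^*(\varepsilon)$. Then $\sigma<\varepsilon$ everywhere. Choose $\bar v$ with $H(\bar v)>\delta$, and take $\eta\in(0,\delta)$ smaller than $\min_{[0,\bar v]}(\varepsilon-\sigma)(1-H)$. By (5.5), $V(T)=\bar v$ is impossible, and more than $\eta n+1$ indices of $S$ are still missing at time $T$. The algorithm has therefore not terminated, and $\lfloor m-\eta n\rfloor$ indices have been selected. Including the missing indices would take more than $m$ iterations in total, so recovery fails. $\square$

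For GISS$_+$, formula (5.1) can be evaluated in closed form.

**Conclusion 5.2.** *Let $m/n\to\delta\in(0,1)$ and $s/n\to\varepsilon\in(0,1)$. Then*
$$\inf_{x\ge0,\ |\operatorname{supp}x|=s}\mathbb P(\text{GISS}_+\text{ recovers }x)\ \longrightarrow\ \begin{cases}1&\text{if }\delta>\delta_1(\varepsilon),\\0&\text{if }\delta<\delta_1(\varepsilon).\end{cases}$$
*Every sequence of nonnegative signals satisfying (P) and (M) has this transition.*

*Proof.* Here $H_-=0$, so (5.2) gives $D'=1-H$ and $\Lambda=D$. With $v=\alpha^{-2}$, relation (4.2) gives
$$\int_0^vH=\mathbb E\big(\beta(v\wedge\tau)-\beta(v)\big)^2=v\,\psi(\alpha).$$
The quotient in (5.1) thus equals $\varepsilon(1+\alpha^2)+(1-\varepsilon)\psi(\alpha)$, so $\delta^*_\Omega=\delta_1$. Theorems 4.1 and 5.1 complete the proof. $\square$

For the two-sided method, let $\delta_{\rm wc}(\varepsilon)$ be the infimum of all $\delta_0$ such that, for every $\delta\in(\delta_0,1)$, GISS recovers every sequence of signals satisfying (P) with probability tending to one.

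**Conclusion 5.3.** *As $\varepsilon\to0$,*
$$\delta_{\rm wc}(\varepsilon)=\delta_1(\varepsilon)+(2\log2+o(1))\,\varepsilon.$$

*Proof.* Let $\Omega=(-1,1)$. For small $\varepsilon$, Theorems 4.3 and 5.1 give
$$\delta_\Omega^*\le\delta_{\rm wc}\le\delta_2=O(\varepsilon\log(1/\varepsilon)).$$

The minimizer $\alpha_\lambda$ in (1.2) tends to infinity, uniformly for $\lambda\in[1,2]$. It satisfies $2\varepsilon\alpha_\lambda=-\lambda(1-\varepsilon)\psi'(\alpha_\lambda)$, and $-\psi'(\alpha)/\psi(\alpha)\sim\alpha$ as $\alpha\to\infty$. Hence
$$\lambda\,\partial_\lambda\delta_\lambda=\lambda(1-\varepsilon)\psi(\alpha_\lambda)=(2+o(1))\varepsilon.$$
Integrating gives $\delta_\lambda=\delta_1+(2\log\lambda+o(1))\varepsilon$, uniformly for $\lambda\in[1,2]$.

It remains to bound $\delta_\Omega^*$ from below. Take $\delta=\delta_\Omega^*+\varepsilon^2$, and let $v=\alpha^{-2}$ be the first time at which the solution of (5.6) equals $\varepsilon$. Up to this time $e>0$, so $\sigma$ is increasing and $H(v)<\delta$. In particular, $v\to0$. Equation (5.4), which $\sigma$ satisfies without the error term, gives
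$$\delta\ge\varepsilon(1+\alpha^2)-2\delta\varepsilon\alpha^2+(1-\varepsilon)\alpha^2\int_0^vH.$$
This implies $\varepsilon\alpha^2=O(\delta)$, so the negative term is $O(\delta^2)=o(\varepsilon)$.

Put $H^+(u)=\mathbb P(\tau^+\le u)$. The strong Markov property gives $H\ge2H^+(1-H^+)$. Since $v\to0$, we obtain $\alpha^2\int_0^vH\ge(2-o(1))\psi(\alpha)$. Therefore
$$\delta\ge\delta_{2-o(1)}(\varepsilon)-o(\varepsilon)=\delta_1(\varepsilon)+(2\log2-o(1))\varepsilon.\qquad\square$$

## 6. Conclusions

We have quantified the effect of the one step that separates the greedy inverse scale space method from exact $\ell^1$ minimization, for Gaussian matrices and noiseless data. For nonnegative signals, omitting the sign constraints costs in the worst case exactly as many measurements as $\ell^1$ minimization gains from knowing that the signal is nonnegative. For signed signals of polynomial dynamic range, it costs asymptotically no more than doubling the number of columns. In the sparse limit this bound is sharp up to $o(s)$ measurements. This gives a theoretical basis for the close agreement with $\ell^1$ minimization reported in [16].

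Several questions remain. For the two-sided method at fixed $\varepsilon$, we have determined the transition for multiscale signals, but only bounds for the worst case. We also do not know whether Theorem 4.3 holds without the restriction on the dynamic range. Noisy data, the accelerated method GISS$^\rho$ of [16], and non-Gaussian matrices are not covered. Proposition 3.3 does not depend on how the next index is chosen from the revealed data, so it may be useful for other greedy methods as well.
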